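# Sharp Sample Size Thresholds for Likelihood-Based Clustering via Mixtures of Joint Generalized Hyperbolic Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixture of joint generalized hyperbolic distributions (MJGHD) was designed for high-dimensional clustering, with estimation by maximum likelihood and model selection by the Bayesian information criterion (BIC). This paper determines how many observations $n$ that procedure needs in dimension $p$. The true mixture is fixed while noise dimensions are added, the scale and shape parameters lie in a compact set, finitely many models are compared, and $p^\delta\le n=O(p\log p)$ for some $\delta>0$. If the true components have distinct affine subspaces, maximum likelihood and the BIC each have a sharp consistency threshold at a multiple of $p\log p$, and the constants are identified. Below a small multiple of $p\log p$, the global maximizer puts all but $O(\log^3p)$ observations in one cluster, while the BIC selects the largest number of components allowed. Capping each observation's contribution to the likelihood gives consistent density estimation in the true model as soon as $n/p\to\infty$.

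## 1 Introduction

Model-based clustering treats each cluster as a component of a finite mixture. When the dimension $p$ is large, the components need additional structure. Bouveyron et al. (2007) give each Gaussian component its own low-dimensional subspace, with a single noise variance outside it. Tang, Browne and McNicholas (2018) combine this idea with generalized hyperbolic components (Browne and McNicholas, 2015) and multiple scaling (Forbes and Wraith, 2014). In their joint generalized hyperbolic distribution (JGHD), each subspace axis has its own latent scale, and all noise dimensions share one more. They fit mixtures of JGHDs by maximum likelihood, use the BIC to choose the number of components and the subspace dimensions, and propose the method for high and possibly very high dimensions. They do not study how large the sample must be.

A mixture likelihood can be driven to infinity by shrinking a component onto one observation (Day, 1969). Exact fits also trouble Student-$t$ regression (Fernández and Steel, 1999), and independent component analysis on small samples produces components that isolate single observations (Hyvärinen et al., 1999). In fixed dimension, constraining the parameters of a mixture restores consistency (Redner, 1981; Hathaway, 1985). The BIC, or a slight modification of it, then finds the number of components under regularity conditions (Keribin, 2000; Nguyen and Nguyen, 2025).

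Less is known when $p$ grows. Ray and Lindsay (2008) report that the BIC tends to select too few components. Bai et al. (2018) give conditions for consistent selection of the number of principal components when $p$ is proportional to $n$. For Gaussian location mixtures, Doss et al. (2023) obtain the optimal Hellinger rate $\sqrt{p/n}$ and note a logarithmic slack in the bound then available for maximum likelihood.

We show that, for the MJGHD, the logarithmic loss is real and can be located exactly. Suppose all scale and shape parameters are confined to a compact set. A Gaussian log-density is then at most $O(p)$, but a JGHD log-density reaches about $(p/2)\log p$ on its subspace. An axis therefore gains this much by passing through one observation, whereas pointing in the right direction gains only order $n$. The gain also cancels the BIC penalty for that axis to first order.

Under the assumptions of Section 2.1, we derive an expansion of the maximized likelihood (Proposition 1). It leads to sharp thresholds for maximum likelihood and the BIC when the true components have distinct affine subspaces (Propositions 3 and 4). For smaller samples, including $n\ll p$, the clustering collapses (Proposition 2). A capped likelihood needs only $n/p\to\infty$ (Proposition 5), so the logarithm is due to the method. To our knowledge, these thresholds are new. All results concern global maximizers.

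## 2 Maximum Likelihood for the MJGHD in High Dimensions

### 2.1 The Model

A triple $(b,\omega,\lambda)\in(0,\infty)^2\times\mathbb R$ of scale, concentration and index defines the generalized inverse Gaussian density
$$h(v)=\kappa\, v^{\lambda-1}\exp\{-(\chi/v+\psi v)/2\},\qquad \chi=b\omega,\quad \psi=\omega/b. \tag{1}$$
A JGHD with orthonormal axes $\gamma_1,\dots,\gamma_q$ is the law of
$$X=\sum_{j=1}^qS_j\gamma_j+\mu+V\beta+\sqrt V\,PZ,\qquad S_j=m_j+W_j\tau_j+\sqrt{W_j}\,N_j .$$
Here $P$ projects onto the orthogonal complement of the axes, and $\mu,\beta$ lie in its range. The variables $Z,N_j$ are standard Gaussian, $V,W_j$ have densities of the form (1), and all are independent. This is the model of Tang et al. (2018), with their scales $\phi_j$ and $b$ absorbed into the latent variables.

Write $\theta$ for all the parameters and $s_j$ for the density of $S_j$. Then
$$f_\theta(x)=\prod_{j=1}^qs_j(\gamma_j'x)\int_0^\infty(2\pi v)^{-(p-q)/2}e^{-|y-v\beta|^2/(2v)}h(v)\,dv,\qquad y=Px-\mu. \tag{2}$$
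Put $\|\theta\|=|\mu|+|\beta|+\sum_j(|m_j|+|\tau_j|)$.

A *model* $M=(q_1,\dots,q_G)$, taken up to order, consists of the mixtures $f_\Psi=\sum_g\pi_gf_{\theta_g}$ with these subspace dimensions. Its *size* is $|M|=\sum_g(q_g+2)$. Rotations within a noise block do not change the density, so $M$ has $\rho_M=p|M|+O(1)$ free parameters. Let $\ell$ be the log-likelihood and $\hat\ell_M$ its supremum over $M$. Then
$$\mathrm{BIC}(M)=2\hat\ell_M-\rho_M\log n .$$
A *maximum likelihood estimate* (MLE) is any $\hat\Psi$ in $M$ with $\ell(\hat\Psi)\ge\hat\ell_M-1$.

The following assumptions hold throughout.

* **(A1)** All triples, true and fitted, lie in a fixed compact set $\mathcal K$. Weights, axes, locations and skewness parameters are unrestricted. The ordering $\phi_1\ge\dots\ge\phi_q\ge b$ may be imposed or not; the proofs are the same.
* **(A2)** The observations $x_1,\dots,x_n$ are independent draws from a mixture $\Psi_0$ in a model $M_0$, with $G_0$ components of positive weight. Its axes and its vectors $\mu_g,\beta_g$ lie in the space $\mathbb R^{r_0}$ of the first $r_0$ coordinates. None of its parameters depends on $p$.
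* **(A3)** $p\to\infty$ and $p^\delta\le n=O(p\log p)$ for some $\delta>0$.
* **(A4)** The candidates are all models with $G\le G_{\max}$ and each $q_g$ in a fixed finite set $\mathcal Q$. They include $M_0$.

An estimate is *consistent* if $\|f_{\hat\Psi}-f_{\Psi_0}\|_1\to0$ in probability.

Let $\chi_*$ be the minimum of $\chi$ over $\mathcal K$, and let $\psi_*$ be the smallest $\psi$ among the true noise blocks. Set
$$\alpha_*=\frac{2}{\chi_*\psi_*},\qquad L=\frac p2\log(\alpha_*\,p\log n)\sim\frac p2\log p .$$
The letters $c,C$ denote positive constants that do not depend on $p$, $n$ or the observation.

### 2.2 Geometry of the Sample

By (A2), $x_i=(T_i,\sqrt{V_i}Z_i)$. The law of $(V_i,T_i)$ on $(0,\infty)\times\mathbb R^{r_0}$ is fixed, and $Z_i$ is an independent standard Gaussian vector. Put $u_i=x_i/|x_i|$.

Fix $r=r_0+\max_M|M|$. A *frame* is an $r$-dimensional subspace $E\supset\mathbb R^{r_0}$, with an orthonormal basis extending that of $\mathbb R^{r_0}$. It may depend on the data. For every candidate mixture, some frame contains all its axes and all its vectors $\mu_g,\beta_g$. Given a frame, let $z_i\in\mathbb R^r$ be the coordinates of the projection of $x_i$, and put
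$$\varepsilon_i=\frac{|z_i|^2}{|x_i|^2},\qquad J=\{i:\varepsilon_i>1/2\},\qquad \Lambda(v,z)=1+v+\frac{1+|z|^2}{v},\qquad\Lambda_i=\Lambda(V_i,z_i).$$
For a JGHD on $\mathbb R^r$, let $F_\theta(v,z)$ be the joint density of $(V,X)$. Let $F_0$ be the corresponding mixture for the true parameters.

**Lemma 1.** *Every sequence of dimensions has a subsequence along which, almost surely, the following hold for large $p$.*

* **(D1)** *$c/\log p\le V_i\le C\log p$ and $|T_i|\le C\log p$ for all $i$. For each fixed $k$, the $k$th largest $V_i$ is $(2/\psi_*+o(1))\log n$.*
* **(D2)** *$\big||x_i|^2/(pV_i)-1\big|\le p^{-1/3}$ and $|u_i'u_j|\le p^{-1/3}$ for all $i\ne j$.*
* **(D3)** *$\|\sum_iu_iu_i'\|\le C(1+n/p)$ and $\sum_i(V_i+1/V_i)\le Cn$. The empirical law of the $V_i$ converges weakly to their common law.*
* **(D4)** *If $n/p\to\infty$ then, for every sequence of frames, the empirical law of $(V_i,z_i)$ converges weakly to $F_0$, and $n^{-1}\sum_i\Lambda_i\to\int\Lambda F_0<\infty$.*

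*Proof.* It suffices to prove each assertion in probability. We have $\log \Pr(V>v)\sim-\psi_*v/2$, $\Pr(V<v)\le Ce^{-c/v}$ and $\Pr(|T|>t)\le Ce^{-ct}$. These give (D1). Gaussian concentration and a union bound then give (D2).

The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Since $u_iu_i'\preceq2x_ix_i'/(pV_i)$, this and the law of large numbers give (D3).

In any frame, $z_i=(T_i,\sqrt{V_i}U'Z_i)$ for a matrix $U$ with orthonormal columns. When $n/p\to\infty$, the same singular value bound gives convergence of $n^{-1}\sum\Lambda_i$, uniformly in $U$. The distribution function of $(V,T,U'Z)$ is the probability of an intersection of $r+1$ half-spaces in $\mathbb R^{p+1}$. These sets have VC dimension $O(p)$, so their empirical probabilities have uniform error $O_P(\{(p/n)\log(n/p)\}^{1/2})$ (Vapnik and Chervonenkis, 1971). This proves (D4). ∎

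Properties like (D2) and (D4) are familiar from Hall et al. (2005) and Bickel et al. (2018). From now on we fix a sample satisfying (D1)–(D4), argue deterministically, and pass to further subsequences freely. By the subsequence criterion, this proves the corresponding statements in probability.

By (D2), for any subspace of dimension $k\le r$ and any bounded number of observations,
$$\text{the squared projections of their }u_i\text{ onto the subspace sum to at most }k+o(1). \tag{3}$$
Hence $|J|\le2r$. Also $p\varepsilon_i\sim|z_i|^2/V_i$ uniformly, so (D3) gives
$$\sum_ip\varepsilon_i+\sum_i\Lambda_i\le C(n+p). \tag{4}$$
Call an observation *extreme* if its $V_i$ is among the $k$ largest, for some fixed $k$. For such an observation, $\frac p2\log(|x_i|^2/\chi_*)=L+o(p)$.

### 2.3 Bounds for a Single Component

Let $c_p=\Gamma(p/2)\pi^{-p/2}$, and define
$$a_i(\theta)=\log f_\theta(x_i)-\log(c_p|x_i|^{-p}).$$
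Define $a_i(\Psi)$ in the same way. Then $\sum_ia_i(\Psi)$ differs from $\ell(\Psi)$ by a term free of $\Psi$.

Let $\xi$ be chi-squared with $p$ degrees of freedom. For $t>0$ and $\varphi\ge0$, the substitution $v=t/\xi$ gives
$$\int_0^\infty\varphi(v)(2\pi v)^{-p/2}e^{-t/(2v)}\frac{dv}v=c_p\,t^{-p/2}\,\mathbb E\varphi(t/\xi). \tag{5}$$
By (A1), all axis densities satisfy $s_j\le C$. If $\|\theta\|$ is bounded, then $s_j(t)\ge e^{-C(1+|t|)}$, as one sees by restricting $W_j$ to $[1+|t|,2+|t|]$.

Let $\Pi_\theta=\mu+\operatorname{span}(\gamma_1,\dots,\gamma_q,\beta)$. This affine space has dimension at most $q+1$.

**Lemma 2.**

*(a) For all $\theta$ and $i$,*
$$a_i(\theta)\le\frac p2\log\frac{|x_i|^2}{\chi_*+\operatorname{dist}(x_i,\Pi_\theta)^2}+C\log p\le L+o(p).$$

*(b) If $\|\theta\|$ is bounded, then $a_i(\theta)\ge-C\sqrt{p\log p}$ for all $i$. If also $x_i$ is extreme and lies in the span of the axes, then $a_i(\theta)\ge L-O(p)$.*

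*(c) For any $q+2$ extreme observations, some JGHD with $q$ axes has $a_i(\theta)\ge L-o(p)$ at each of them.*

*(d) If a JGHD with $q$ axes has $a_i(\theta)\ge L/2$ at $q+2$ observations, then $a_i(\theta)\le-cp/\log^2p$ at all the others.*

*Proof.* (a) In (2), $|y-v\beta|\ge\operatorname{dist}(x,\Pi_\theta)$. Apply (5) with $t=\chi+\operatorname{dist}(x_i,\Pi_\theta)^2$ and $\varphi(v)=Cv^{\lambda+q/2}e^{-\psi v/2}$. Since $\varphi(v)\le C(1+v^{-C})$ and $t\ge\chi_*$, we have $\mathbb E\varphi(t/\xi)\le p^C$.

(b) Expand the square in (2) and take out the factor $e^{y'\beta}$. Apply (5) with $t=\chi+|y_i|^2$ and $\varphi(v)=\kappa(2\pi)^{q/2}v^{\lambda+q/2}e^{-(\psi+|\beta|^2)v/2}$. Jensen's inequality gives $\log\mathbb E\varphi(t/\xi)\ge-C\log p$. Hence
$$a_i(\theta)\ge\frac p2\log\frac{|x_i|^2}{\chi+|y_i|^2}-C\sqrt{p\log p}.$$
The first claim follows from $|y_i|\le|x_i|+C$ and $|x_i|\ge c\sqrt{p/\log p}$. In the second, $|y_i|\le C$.

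(c) Use a triple with $\chi=\chi_*$ for the noise block and every axis, and take $m_j=\tau_j=0$. Let $\gamma_1,\dots,\gamma_q,\zeta$ be an orthonormal basis for the directions of the affine hull of the observations. Then $Px_i=w+t_i\zeta$ for a common vector $w$ and numbers $|t_i|\le p$. Put
$$v_0=\chi_*/p,\qquad\beta=p^4\zeta,\qquad\mu=w-v_0\beta .$$
On the interval $v_0+p^{-4}[t_i,t_i+1/p]$, we have $|y_i-v\beta|\le1/p$ and $v/v_0=1+O(p^{-2})$. This interval contributes at least $p^{-C}(2\pi e\chi_*/p)^{-p/2}$ to the integral in (2). By Stirling's formula, that is at least $p^{-C}c_p\chi_*^{-p/2}$. The axis factors cost only $O(\sqrt{p\log p})$ in the logarithm.

(d) By (a), each of the $q+2$ observations $x_l$ lies within $2p^{-1/4}|x_l|$ of a point $\tilde x_l\in\Pi_\theta$. For any other observation $x_i$, the normalized Gram matrix of $x_i$ and the $\tilde x_l$ is $\mathbf I+O(p^{-1/4})$. In particular, the $\tilde x_l$ are linearly independent, so $\Pi_\theta$ is their affine hull. If $\sum t_l=1$, then $\sum t_l^2\ge1/(q+2)$, and (D1)–(D2) give
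$$\Big|x_i-\sum_lt_l\tilde x_l\Big|^2\ge(1-Cp^{-1/4})\Big(|x_i|^2+\sum_lt_l^2|\tilde x_l|^2\Big)\ge|x_i|^2\Big(1+\frac c{\log^2p}\Big).$$
Now apply (a). ∎

The true spaces $\Pi_\theta$ lie in $\mathbb R^{r_0}$. Parts (a) and (b) therefore give
$$\max_i|a_i(\Psi_0)|=o(p). \tag{6}$$

Most observations need a finer estimate. Take a frame containing $\theta$ and put $d_i^2=|x_i|^2-|z_i|^2$. In frame coordinates, define
$$H_\theta(v,z)=v(2\pi v)^{r/2}F_\theta(v,z)\le C\prod_js_j(\gamma_j'z)\,e^{-|Pz-\mu-v\beta|^2/(2v)}. \tag{7}$$
In particular, $H_\theta$ is uniformly bounded. For $i\notin J$, identity (5) gives
$$e^{a_i(\theta)}=(1-\varepsilon_i)^{-p/2}\,\mathbb EH_\theta(d_i^2/\xi,z_i). \tag{8}$$
If $\|\theta\|$ is bounded, then $\log H_\theta\ge-C\Lambda$. Moreover, $V_i/3\le d_i^2/p\le2V_i$ for $i\notin J$. Using Jensen's inequality for the lower bound, any mixture in the frame satisfies
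$$-C\Lambda_i\le a_i(\Psi)\le p\varepsilon_i+C\le C\Lambda_i\qquad(i\notin J). \tag{9}$$
The upper bounds hold uniformly in $\Psi$. The lower bound requires one component with bounded $\|\theta_g\|$ and weight bounded away from zero. From (4), (9) and Lemma 2(a),
$$\sum_ia_i(\Psi)^+=O(p\log p)\quad\text{uniformly in }\Psi. \tag{10}$$

### 2.4 Limits of Fitted Mixtures

A fitted mixture can spend some of its parameters on the population and the rest on individual observations. The next definition records this division.

**Definition 1.** A *configuration* $\mathcal C$ for $M$ consists of a nonempty set $R$ of its components, together with JGHDs $\theta_g$ on $\mathbb R^r$ having $q_g$ axes and weights $\pi_g>0$, for $g\in R$. The weights sum to at most one. Put
$$F=\sum_{g\in R}\pi_gF_{\theta_g},\qquad \mathrm{KL}(\mathcal C)=\int F_0\log(F_0/F).$$
Let $\nu$ be the largest number of orthonormal vectors that are orthogonal to $\mathbb R^{r_0}$ and each lie in the span of the axes of some $g\in R$. The *effective size* of $\mathcal C$ is
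$$\sigma(\mathcal C)=\sum_{g\in R}(q_g+2)-\nu .$$

The divergence is finite and nonnegative, and it vanishes only if $F=F_0$. Also $\sigma\ge2|R|$. Every model has a configuration with $\sigma=2$: keep one component and make its axes orthogonal to $\mathbb R^{r_0}$.

Consider any sequence of mixtures $\Psi$ in $M$, with frames containing them. After passing to a subsequence, we may classify their components as follows.

* A component is *retained* if its weight has a positive limit and its parameters converge in frame coordinates. Otherwise it is *lost*, and then $\pi_g\to0$ or $\|\theta_g\|\to\infty$.
* A component is *central* if $|\mu_g|+|\beta_g|\le\sqrt p/\log p$. This holds for all $p$ in the subsequence or for none.
* The size of $J$ is constant and, numbering its members in order, each $a_i(\theta_g)/p$ with $i\in J$ has a limit in $[-\infty,\infty]$. Component $g$ *captures* $i$ if the limit is $+\infty$.

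The retained components define the *limit configuration* $\mathcal C$. If there are none, set $F=0$ and $\mathrm{KL}=\infty$. Let $N$ be the set of captured observations. By Lemma 2(a),
$$\sum_{i\in J}a_i(\Psi)\le\sum_{i\in N}a_i(\Psi)+O(p)\le|N|L+O(p). \tag{11}$$

**Lemma 3.** *(a) If $n/p\to\infty$, then*
$$\frac1n\Big\{\sum_{i\notin J}a_i(\Psi)-\sum_ia_i(\Psi_0)\Big\}\to-\mathrm{KL}(\mathcal C).$$

*(b) $\|f_\Psi-f_{\Psi_0}\|_1\to0$ if and only if $\mathrm{KL}(\mathcal C)=0$.*

*Proof.* We first show that a lost component has $\pi_gH_{\theta_g}\to0$ locally uniformly, away from at most one value of $v$. This is clear if $\pi_g\to0$.

If $|\mu|+|\beta|\to\infty$, pass to a subsequence along which $(\mu,\beta)/(|\mu|+|\beta|)$ converges. A nonzero affine function of $v$ has at most one zero. Hence
$$|\mu+v\beta|\ge c(|\mu|+|\beta|) \tag{12}$$
on compact sets avoiding that zero, and the claim follows from (7). If $|m_j|+|\tau_j|\to\infty$, the same argument gives $|m_j+w\tau_j|\to\infty$ for almost every $w$. Dominated convergence then gives $s_j\to0$ locally uniformly, and (7) applies again.

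(a) By (D4) and Skorokhod's representation, we can choose uniformly distributed indices $i=i_p$ such that $(V_i,z_i)\to(v,z)\sim F_0$ almost surely. Then $i\notin J$ eventually, and (8) gives
$$a_i(\Psi)\to\frac{|z|^2}{2v}+\log\{v(2\pi v)^{r/2}F(v,z)\}.$$
By (D4), the $\Lambda_i$ are uniformly integrable. If some component is retained, (9) gives convergence of the mean of $a_i(\Psi)\mathbf 1\{i\notin J\}$. Otherwise its upper bound and Fatou's lemma give the limit $-\infty$. Subtract the same limit for $\Psi_0$ and use (6).

(b) Both $f_\Psi$ and $f_{\Psi_0}$ arise from their laws of $(V,z)$ by appending Gaussian noise of variance $V$ on $E^\perp$. The fitted densities of $(V,z)$ converge to $F$ almost everywhere. If $F=F_0$, Scheffé's lemma gives $L^1$ convergence, and appending the noise preserves it.

Conversely, these densities are uniformly bounded. So the law of $(\operatorname{dist}(X,E)^2/p,\,z)$ converges vaguely to $F$ under $f_\Psi$, and to $F_0$ under $f_{\Psi_0}$. Convergence in $L^1$ forces $F=F_0$. ∎

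**Lemma 4.** *(a) Component $g$ captures at most $q_g+2$ observations.*

*(b) A central component captures at most $q_g$ observations, and each satisfies $|P_gu_i|\to0$.*

*(c) If $\sum_ia_i(\Psi)\ge-O(p\log p)$, then some component is central. Hence $|N|\le|M|-2$.*

*(d) If some component is retained, then $|N|\le|M|-\sigma(\mathcal C)$.*

*Proof.* (a) By Lemma 2(a), capture implies $\operatorname{dist}(x_i,\Pi_{\theta_g})=o(|x_i|)$. The linear span of $\Pi_{\theta_g}$ has dimension at most $q_g+2$. Apply (3).

(b) By (2), $f_\theta(x)$ is at most $e^{y'\beta}$ times the same density with $\beta=0$. Centrality gives $y_i'\beta=o(p)$ and $|\mu|=o(|x_i|)$. Lemma 2(a) with $\beta=0$ shows that capture implies $|y_i|=o(|x_i|)$, and hence $|Pu_i|\to0$. Apply (3).

(c) Suppose no component is central. By (12), there is a compact interval $\mathcal I\subset(0,\infty)$ on which $|\mu_g+v\beta_g|\ge c\sqrt p/\log p$ for every $g$. By (D3), (4) and Markov's inequality, at least $cn$ observations have $V_i$ in the middle third of $\mathcal I$ and $p\varepsilon_i\le C(1+p/n)$.

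For these observations, $p\varepsilon_i$ and $|z_i|^2$ are $o(p/\log^2p)$, and $\Pr(d_i^2/\xi\notin\mathcal I)\le e^{-cp}$. Equations (7) and (8) give $a_i(\Psi)\le-cp/\log^2p$. By (10),
$$\sum_ia_i(\Psi)\le-cnp/\log^2p+O(p\log p).$$
This contradicts the hypothesis, because $n\ge p^\delta$.

(d) Retained components are central. By (b), (D1) and (D2), the directions they capture converge along a subsequence to orthonormal vectors of the kind counted by $\nu$. By (a), the lost components capture at most $\sum_{g\notin R}(q_g+2)$ more. ∎

The next lemma shows that the count in (d) is attained.

**Lemma 5.** *For every configuration $\mathcal C$ for $M$, there are mixtures $\Psi$ in $M$ with*
$$\sum_ia_i(\Psi)\ge(|M|-\sigma(\mathcal C))L-C(n+p).$$
*If $n/p\to\infty$, they also satisfy*
$$\ell(\Psi)-\ell(\Psi_0)\ge(|M|-\sigma(\mathcal C))L-n\,\mathrm{KL}(\mathcal C)-o(n).$$

*Proof.* Normalizing the weights cannot increase $\mathrm{KL}$, so assume they sum to one. Let $w_1,\dots,w_\nu$ be the vectors in Definition 1. Choose
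$$|M|-\sigma=\nu+\sum_{g\notin R}(q_g+2)$$
extreme observations, and number the first $\nu$ of them $1,\dots,\nu$.

The vectors $u_1,\dots,u_\nu$ are asymptotically orthonormal and asymptotically orthogonal to $\mathbb R^{r_0}$. There are therefore frames containing them in whose coordinates $u_l\to w_l$. Rotate each $\theta_g$, $g\in R$, by an orthogonal map of the frame that tends to the identity, so that the span of its axes contains $u_l$ whenever it contained $w_l$. The resulting mixture $\Psi'$ has limit configuration $\mathcal C$.

For each $g\notin R$, add a component of weight $1/n$ fitted by Lemma 2(c) to its own $q_g+2$ chosen observations. Rescale the other weights, and call the result $\Psi$. Then $a_i(\Psi)\ge a_i(\Psi')-O(1/n)$ for all $i$.

By Lemma 2(b) and (c), each chosen observation contributes at least $L-O(p)$, and every other member of $J$ contributes at least $-o(p)$. By (9), chosen observations outside $J$ contribute at most $O(p)$ under $\Psi'$. Hence
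$$\sum_ia_i(\Psi)\ge(|M|-\sigma)L+\sum_{i\notin J}a_i(\Psi')-O(p).$$
The first claim follows from (4) and (9), and the second from Lemma 3(a). ∎

### 2.5 Parameter Estimation

**Proposition 1.** *If $n/p\to\infty$ then, for every candidate $M$,*
$$\hat\ell_M-\ell(\Psi_0)=\sup_{\mathcal C}\big\{(|M|-\sigma(\mathcal C))L-n\,\mathrm{KL}(\mathcal C)\big\}+o_P(n),$$
*where $\mathcal C$ ranges over the configurations for $M$. Along the subsequences of Section 2.4, an MLE has a retained component, and its limit configuration attains the supremum up to $o(n)$.*

*Proof.* The effective size takes finitely many values, so Lemma 5 gives the lower bound. With $\sigma=2$, it shows that an MLE satisfies the hypothesis of Lemma 4(c), and that
$$\hat\ell_M-\ell(\Psi_0)\ge(|M|-2)L-O(n).$$
If no component were retained, then (11), Lemma 4(c) and Lemma 3(a) would contradict this bound. So the MLE has a limit configuration $\hat{\mathcal C}$, and
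$$\hat\ell_M-\ell(\Psi_0)\le|N|L-n\,\mathrm{KL}(\hat{\mathcal C})+o(n). \tag{13}$$
Lemma 4(d) completes the proof. ∎

Observations are classified by maximum posterior probability. The next result includes samples much smaller than $p$.

**Proposition 2.** *There is $\alpha_0>0$, depending only on $\Psi_0$, $\mathcal K$ and the candidates, with the following property. If $n\le\alpha_0p\log p$ then, with probability tending to one, the MLE in every candidate model assigns all but $O(\log^3p)$ observations to a single cluster.*

*Proof.* Assume $G\ge2$. Apply Lemma 5 with $\sigma=2$, and bound the terms outside $J$ by (4) and (9). With (11), this gives
$$\sum_{i\in N}a_i(\hat\Psi)\ge(|M|-2)L-C_0n-O(p),$$
where $C_0$ does not depend on the fitted sequence. Take $\alpha_0=1/(5C_0)$, so that $C_0n\le(0.4+o(1))L$.

The sum has at most $|M|-2$ terms, each at most $L+o(p)$. It therefore has exactly $|M|-2$ terms, each at least $L/2$. Attach each of these observations to a component at which its density is largest. By Lemma 4, one central component receives $q_g$ of them, and every other component receives $q_g+2$.

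Lemma 2(d) applies to each of those other components. If an observation outside $N$ is classified to one of them, say $g$, then
$$a_i(\hat\Psi)\le a_i(\hat\theta_g)+\log G\le-cp/\log^2p .$$
By (10) and the lower bound from Lemma 5, there are only $O(\log^3p)$ such observations. ∎

### 2.6 Identifiability and Consistency

The sharp thresholds use one more condition.

* **(S)** The affine subspaces $\mu_g+\operatorname{span}(\gamma_{g1},\dots,\gamma_{gq_g})$ of the true components are distinct.

**Lemma 6.** *Under (S), there is $\eta>0$ with the following property. If a configuration has $\mathrm{KL}<\eta$ and $\sigma\le|M_0|$, then $(q_g)_{g\in R}=M_0$ and $\sigma=|M_0|$.*

*Proof.* First, the functions $v^ae^{-s/v-tv}$ with distinct $(a,s,t)$ are linearly independent. To see this, group the terms of a vanishing combination by $t$. Each group is $e^{-tv}$ times a finite sum of powers of $v$ multiplied by power series in $1/v$. Such a sum either vanishes identically or is asymptotic to a nonzero multiple of a power of $v$ as $v\to\infty$. Hence every group vanishes. Within a group, the term with the smallest $s$, and then the smallest $a$, dominates as $v\to0$. So all coefficients vanish.

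Now suppose there are counterexamples to the lemma with $\mathrm{KL}\to0$. As in Lemma 3, along a subsequence each component either converges with positive weight or contributes a density that tends to zero almost everywhere. By Pinsker's inequality, the mixture of the convergent components is $F_0$.

For fixed $z$, the density $F_\theta(v,z)$ is a positive multiple of $v^ae^{-Q_\theta(z)/(2v)-tv}$, where $Q_\theta(z)=\chi+|Pz-\mu|^2$. By linear independence, the polynomial $Q$ of each true component agrees at every $z$ with that of some limiting component. A finite product of nonzero polynomials is nonzero, so it is identical to one of them.

The minimizers of $Q_\theta$ form the affine subspace of $\theta$. By (S), the true subspaces are therefore the limits of $G_0$ different fitted subspaces. Far enough along the sequence, the axis spans of these $G_0$ components contain no unit vector orthogonal to $\mathbb R^{r_0}$. Hence $\sigma\ge|M_0|+2(|R|-G_0)$. This forces $|R|=G_0$ and the stated conclusion, a contradiction. ∎

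For a candidate $M$, define
$$\alpha(M)=\sup\Big\{\frac{|M_0|-\sigma(\mathcal C)}{2\,\mathrm{KL}(\mathcal C)}:\ \mathcal C\text{ a configuration for }M,\ \sigma(\mathcal C)<|M_0|\Big\},$$
with $\sup\emptyset=0$. Under (S), Lemma 6 shows that $\alpha(M)$ is finite. It is positive unless $M_0$ is a single component with no axes.

**Proposition 3.** *Assume (S) and $n/(p\log p)\to\alpha\in(0,\infty)$. The MLE in the true model is consistent if $\alpha>\alpha(M_0)$, and inconsistent if $\alpha<\alpha(M_0)$.*

*Proof.* Here $n\sim2\alpha L$. By Proposition 1, the limit configuration $\hat{\mathcal C}$ minimizes
$$\sigma(\mathcal C)+2\alpha\,\mathrm{KL}(\mathcal C). \tag{14}$$
The truth has value $|M_0|$. If $\alpha>\alpha(M_0)$, every configuration with $\sigma<|M_0|$ has a larger value, so $\mathrm{KL}(\hat{\mathcal C})=0$. If $\alpha<\alpha(M_0)$, the minimum is below $|M_0|$. Then $\sigma(\hat{\mathcal C})<|M_0|$, and Lemma 6 gives $\mathrm{KL}(\hat{\mathcal C})\ge\eta$. Apply Lemma 3(b). ∎

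### 2.7 Model Selection

An extra component with $q$ axes can gain $(q+2)L$, and the BIC charges $(q+2)\frac p2\log n$ for it. When $n$ is of order $p\log p$, the two differ by only $O(p)$. This is below the precision of Proposition 1, so a separate comparison is needed. Let $\hat M$ maximize the BIC, and let $\hat G$ be its number of components.

**Proposition 4.** *(a) If $\limsup n/(p\log p)<\alpha_*$, then $\Pr(\hat G=G_{\max})\to1$.*

*(b) Assume (S), $G_{\max}>G_0$ and $n/(p\log p)\to\alpha\in(0,\infty)$. Put*
$$\alpha_{\mathrm{BIC}}=\max\Big\{\frac2{\chi_*\psi_*},\ \max_M\alpha(M)\Big\}.$$
*If $\alpha>\alpha_{\mathrm{BIC}}$, then $\Pr(\hat M=M_0)\to1$ and the MLE in $\hat M$ is consistent. If $\alpha<\alpha_{\mathrm{BIC}}$, at least one of these conclusions fails.*

*Proof.* (a) The function $n/\log n$ is increasing. So, for some $\epsilon\in(0,1/2)$ and all large $p$,
$$L-\frac p2\log n=\frac p2\log\frac{\alpha_*p\log n}n\ge2\epsilon p .$$
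Take an MLE in a model with $G<G_{\max}$, a frame containing it, and any $q\in\mathcal Q$. By (3), a sufficiently large fixed set of extreme observations contains $q+2$ with $\varepsilon_i\le\epsilon$. By (9), these have $a_i(\hat\Psi)\le\epsilon p+C$.

Add a component of weight $1/n$ fitted to them by Lemma 2(c). The other observations lose $O(1)$ in total. Half the BIC therefore increases by at least
$$(q+2)\Big\{L-\epsilon p-\frac p2\log n\Big\}-o(p)>0 .$$
So no model with $G<G_{\max}$ is selected.

(b) Since $\frac p2\log n\sim L$, Proposition 1 gives
$$\tfrac12\mathrm{BIC}(M)=\ell(\Psi_0)-L\inf_{\mathcal C}\{\sigma(\mathcal C)+2\alpha\,\mathrm{KL}(\mathcal C)\}+o(L). \tag{15}$$
Along a subsequence on which $\hat M$ is constant, the limit configuration of the selected fit thus minimizes (14) over all candidates. If $\alpha<\max_M\alpha(M)$, the proof of Proposition 3 gives inconsistency. If $\alpha<\alpha_*$, part (a) applies.

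Now let $\alpha>\alpha_{\mathrm{BIC}}$. The limit configuration has $\mathrm{KL}=0$ and $\sigma=|M_0|$. The fit is therefore consistent and, by Lemma 6, its retained components have the dimensions of $M_0$. It remains to rule out a lost component $g$.

Such a component has weight tending to zero. Delete it and renormalize, obtaining $\Psi'$ with the same limit configuration. We have $f_{\hat\Psi}\le f_{\Psi'}+f_{\hat\theta_g}$, and Lemma 2(b) gives $a_i(\Psi')\ge-C\sqrt{p\log p}$. Hence
$$a_i(\hat\Psi)-a_i(\Psi')\le\log\big[1+\exp\{a_i(\hat\theta_g)+C\sqrt{p\log p}\}\big]. \tag{16}$$

Suppose fewer than $q_g+2$ observations have $a_i(\hat\theta_g)\ge L/2$. Use (16), Lemma 2(a) and Lemma 4(a) on $J$, and Lemma 3(a) outside $J$. The log-likelihood falls by at most $(q_g+\frac32)L+o(L)$.

Otherwise, Lemma 2(d) shows that (16) sums to $o(1)$ over all but $q_g+2$ observations. The log-likelihood then falls by at most $(q_g+2)L+o(p)$.

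The deletion reduces the penalty in half the BIC by
$$(q_g+2)\frac p2\log n+O(\log n)=(q_g+2)\Big\{L+\frac p2\log\frac\alpha{\alpha_*}\Big\}+o(p).$$
Since $\alpha>\alpha_*$, this exceeds the loss in both cases, contradicting the choice of $\hat M$. ∎

### 2.8 A Capped Likelihood

Bounding the influence of individual likelihood ratios is an old remedy (Huber, 1965; Baraud et al., 2017). Here it removes the logarithm. Define
$$\tilde\ell(\Psi)=\sum_{i=1}^n\min\{a_i(\Psi),\,p\}.$$

**Proposition 5.** *If $n/p\to\infty$, any estimate that maximizes $\tilde\ell$ over $M_0$ to within one is consistent.*

*Proof.* Call the estimate $\tilde\Psi$. By (6) and $|J|\le2r$,
$$\sum_ia_i(\Psi_0)-1=\tilde\ell(\Psi_0)-1\le\tilde\ell(\tilde\Psi)\le\sum_{i\notin J}a_i(\tilde\Psi)+2rp .$$
Lemma 3(a) gives $\mathrm{KL}=0$ for every limit configuration. Apply Lemma 3(b). ∎

## 3 Examples

### 3.1 Two Easily Separated Clusters

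Take two components whose noise blocks have the same concentration and index. Choose the ratio of their scales so large that a threshold on $V$ misclassifies less than 1% of the population. By (D2), the same threshold on $|x_i|^2/p$ achieves that error asymptotically, without fitting any direction.

Now let $n=o(p\log p)$, for instance $n=\lceil\sqrt p\,\rceil$ or $n=100p$. By Proposition 4(a), the BIC selects $G_{\max}$ components with probability tending to one. By Proposition 2, one of them receives all but $O(\log^3p)$ observations. The adjusted Rand index therefore tends to zero. It also tends to zero if the true model is supplied, and whatever fixed distance separates the two locations.

### 3.2 One Component with One Axis

Let the truth be a single JGHD with one axis $\gamma_0$. Let $S$ be its coordinate along that axis, with density $s_0$. Let $s_*$ be the density of $\sqrt V N_1$, where $N_1$ is an independent standard Gaussian variable. Define the positive constants
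$$D=\mathbb E\,\mathrm{KL}\big(s_0\,\|\,\mathcal N(\mathbb ES,V)\big),\qquad I=\mathbb E\,\mathrm{KL}\big(\mathcal N(0,V)\,\|\,s_*\big),$$
where the outer expectations are over $V$. Thus $D$ is the cost of treating the signal as noise, and $I$ is the cost of treating a noise coordinate as signal.

**Proposition 6.** *In this example, let $G_{\max}=1$, $\mathcal Q=\{0,1,\dots,q_{\max}\}$ with $q_{\max}\ge2$, and $n/p\to\infty$.*

*(a) The threshold for maximum likelihood is $\alpha(M_0)=1/\{2(D+I)\}$. If $\limsup n/(p\log p)<\alpha(M_0)$, the axis $\hat\gamma$ of the MLE in $M_0$ satisfies*
$$\max_i|\hat\gamma'u_i|\to1,\qquad\hat\gamma'\gamma_0\to0\qquad\text{in probability.}$$

*(b) With probability tending to one, the BIC selects*
$$\hat q=\begin{cases}q_{\max}&\text{if }\ \limsup\dfrac n{p\log\log p}<\dfrac1{2I},\\[8pt]0&\text{if }\ \liminf\dfrac n{p\log\log p}>\dfrac1{2I}\ \text{ and }\ \limsup\dfrac n{p\log p}<\dfrac1{2D},\\[8pt]1&\text{if }\ \liminf\dfrac n{p\log p}>\dfrac1{2D}.\end{cases}$$

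*Proof.* We first show that the least divergence of a configuration with $q$ axes and $\sigma=2$ is $D+qI$. All its axes are orthogonal to $\mathbb R^{r_0}$. Complete $\gamma_0$ and these axes to an orthonormal basis. Given $V$, the coordinates are independent under both $F_0$ and $F$, so the divergence is a sum of separate terms.

The term for $V$ and those for the remaining noise coordinates vanish at the true parameters. Along $\gamma_0$, the fitted conditional law is $\mathcal N(m+V\tau,V)$. Since $S$ is independent of $V$, the best choice is $m=\mathbb ES$ and $\tau=0$, which costs $D$. Along each fitted axis, the true conditional law is $\mathcal N(0,V)$ and the fitted law does not depend on $V$. The best such law is the marginal $s_*$. It is admissible by (A1) and costs $I$.

(a) Since $|M_0|=3$, the formula for $\alpha(M_0)$ follows. Below this threshold, Proposition 1 gives
$$\hat\ell_{M_0}-\ell(\Psi_0)\ge L-n(D+I)-o(n)\ge cL .$$
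By (13), the retained component captures an observation $i$. Lemma 4(b) gives $|\hat\gamma'u_i|\to1$, and (D1)–(D2) give $u_i'\gamma_0\to0$.

(b) Pass to a subsequence with $n/(p\log p)\to\alpha$. If $\alpha=0$, then $n=o(L)$, and the supremum in Proposition 1 has $\sigma=2$. Because $n/p\to\infty$,
$$L-\frac p2\log n=\frac p2\log\log p+o(n).$$
Up to a term free of $q$, it follows that
$$\tfrac12\mathrm{BIC}(q)=q\Big(\frac p2\log\log p-nI\Big)+o(n).$$
This gives the first two cases when $\alpha=0$.

If $\alpha>0$, use (15). For $\alpha<1/(2D)$, the minimum of (14) is $2+2\alpha D<3$, and every model with $q\ge1$ has a larger infimum. For $\alpha>1/(2D)$, the limit configuration has $\sigma=3$ and $\mathrm{KL}=0$. Lemma 6 then gives $\hat q=1$. ∎

The fitted component in (a) is retained, so this failure occurs with bounded location and skewness. If $G_{\max}\ge2$, the same divergence calculation gives
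$$\alpha_{\mathrm{BIC}}=\max\Big\{\frac{2b}{\omega_0\chi_*},\ \frac1{2D}\Big\},$$
where $b$ and $\omega_0$ are the true noise scale and concentration. The first term is at least $2/\omega_0^2$, however tightly $\mathcal K$ is chosen.

## 4 Conclusion

Under (A1)–(A4) and (S), maximum likelihood and the BIC for the MJGHD have sharp thresholds at multiples of $p\log p$. Constraining the scale and shape parameters does not prevent the failure below them. Nor does more accurate optimization, because the faulty solutions are the global maxima. The capped likelihood shows that $n/p\to\infty$ is enough once the objective is changed.

The results are asymptotic and do not describe which local maximum an ECM algorithm reaches from a given starting point. That question remains open. So do the case of true parameters that grow with $p$, and the choice of a model selection penalty for the capped likelihood.
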